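# A Two-Vertex Theorem for Common Lyapunov Matrices of Augmented Primal-Dual Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $m$ affine inequality constraints, the augmented primal-dual gradient flow is a linear parameter-varying (LPV) system with $2^m$ vertices, one for each active set. We ask which vertices determine the best rate that a common Lyapunov matrix can certify. We show that such a matrix exists with rate $\alpha$ if and only if a hyperbolic change of coordinates makes the Lagrangian $\alpha$-strongly convex-concave. It follows that two vertices suffice whenever the curvature bounds do not depend on the active set, and that the $2^m$ matrix inequalities of Li, Zhu and Nagahara reduce to two without loss. Under their relaxed strong convexity condition, four modes suffice, and three scalar inequalities give the optimal rate. When each violated constraint removes its own part of the curvature, deciding whether a given rate can be certified is coNP-hard.

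## 1. Introduction

Exponential rates for primal-dual dynamics with inequality constraints are usually derived from quadratic Lyapunov functions. Qu and Li (2019) constructed one for strongly convex objectives and linearly independent affine constraints, and related estimates appear in Dhingra et al. (2019) and Ding and Jovanović (2020). More recently, Davydov et al. (2025) estimated the contraction rate by a nonlinear program, and Centorrino et al. (2026) gave an explicit metric and rate. These estimates are sufficient conditions and assume global strong convexity. For equality constraints, that assumption was weakened by Li and Nagahara (2025).

Li et al. (2026) weakened it for inequality constraints by treating the flow as a polytopic LPV system and seeking a common Lyapunov matrix (CLM). They give no general rate under the relaxed condition. For strongly convex objectives, they propose a search over $2^m$ linear matrix inequalities (LMIs). Such growth is typical: checking an LMI over a box of parameters is NP-hard, and the standard tractable relaxation loses a constant factor in the size of the box (Ben-Tal and Nemirovski, 2002).

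In this work, we ask which active sets actually limit the rate of a CLM. The answer depends on how the curvature of the objective is tied to the active set.

- If the curvature bounds are the same for all active sets, only the all-inactive and all-active modes matter (Corollaries 8 and 14).
- Under the relaxed condition of Li et al. (2026), four modes matter. The optimal rate depends on the constraint matrix only through its smallest singular value (Theorem 10).
- If curvature is lost constraint by constraint, mixed active sets matter and the problem is coNP-hard (Theorem 15).

All three results come from a normal form for CLMs of saddle-point matrices (Theorem 1). The involution in its proof is due to Willems (1972), who applied it to the storage functions of a single reciprocal system. The closest result on switched systems is that of Kouhi et al. (2014). Extending Shorten and Narendra (2003), they characterized quadratic stability for pairs of matrices linked by a symmetric transfer function. Their criterion and the circle criterion together offer a frequency-domain route to a strict version of Theorem 3. The normal form also covers families that are not matrix intervals, as Theorems 10 and 15 require. Symmetry was used to obtain optimal norms for a different polytope, arising in neural networks, by Centorrino et al. (2023).

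Section 2 proves the matrix results and Section 3 applies them to constrained optimization. Section 4 contains an example, and Section 5 concludes.

## 2. Preliminaries & Main Results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\preceq$ for the semidefinite order. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$. For $T$ of full column rank, $T^\dagger=(T^\top T)^{-1}T^\top$. Throughout, $J=\mathrm{blkdiag}(I_n,-I_m)$.

### 2.2 Common Lyapunov matrix

We call $P\succ0$ a *CLM with rate $\alpha$* for a set of matrices if every $A$ in the set satisfies

$$PA+A^\top P+2\alpha P\preceq0. \tag{1}$$

We study matrices $A=-JS$ with $S$ symmetric. These are the Jacobians of descent-ascent flows $\dot z=-J\nabla L(z)$.

For $K\in\mathbb R^{m\times n}$ with $\|K\|<1$, define

$$U=\begin{bmatrix}I_n\\-K\end{bmatrix},\quad V=\begin{bmatrix}-K^\top\\ I_m\end{bmatrix},\quad Z=\begin{bmatrix}0&K^\top\\K&0\end{bmatrix},\quad P_K=(I+Z)(I-Z)^{-1}.$$

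Since $\|Z\|<1$, we have $P_K\succ0$, and $[U\ \ V]=I-Z$ is invertible. Moreover, $P_K[U\ \ V]=I+Z=[JU\ \ -JV]$, so

$$JP_KU=U,\qquad JP_KV=-V. \tag{2}$$

**Theorem 1.** *Let $\mathcal S$ be any set of symmetric matrices of order $n+m$, and let $\alpha\in\mathbb R$. The following statements are equivalent.*

1) *The set $\{-JS:S\in\mathcal S\}$ has a CLM with rate $\alpha$.*
2) *There is $K$ with $\|K\|<1$ such that, for all $S\in\mathcal S$,*

$$U^\top(S-\alpha J)U\succeq0, \tag{3a}$$

$$V^\top(S-\alpha J)V\preceq0. \tag{3b}$$

*Under 2), $P_K$ is a CLM with rate $\alpha$. If a matrix $R$ commutes with $J$ and with a CLM in 1), then $K$ can be chosen so that $R$ commutes with $Z$.*

**Proof.** Replacing $S$ by $S-\alpha J$, we may assume $\alpha=0$.

2) $\Rightarrow$ 1): For $A=-JS$, identity (2) gives

$$[U\ \ V]^\top(P_KA+A^\top P_K)[U\ \ V]=2\,\mathrm{blkdiag}(-U^\top SU,\ V^\top SV).$$

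Hence $P_K$ satisfies (1) if and only if (3) holds.

1) $\Rightarrow$ 2): Let $P$ be a CLM and put $P^\sharp=JP^{-1}J$. Multiply (1) on both sides by $P^{-1}$ and then by $J$. Since $JAJ=A^\top$, we obtain $A^\top P^\sharp+P^\sharp A\preceq0$. Thus every term of the sequence

$$P_0=P,\qquad P_{i+1}=\tfrac12(P_i+P_i^\sharp) \tag{4}$$

is a CLM.

We have $P_{i+1}^\sharp=2\big(P_i^{-1}+(P_i^\sharp)^{-1}\big)^{-1}$. The arithmetic-harmonic mean inequality therefore gives $P_i^\sharp\preceq P_i$ for $i\ge1$. So for $i\geq 1$ the matrices $P_i$ decrease, the matrices $P_i^\sharp$ increase, and $P_i\succeq P_1^\sharp\succ0$. The limit $P_\infty$ is a CLM and satisfies $P_\infty=P_\infty^\sharp$.

Set $Z=(P_\infty-I)(P_\infty+I)^{-1}$. This matrix is symmetric and $\|Z\|<1$. From $JP_\infty J=P_\infty^{-1}$ we get $JZJ=-Z$, so its diagonal blocks vanish. Hence $P_\infty=P_K$ for some $K$, and (3) follows from the first part. Each step preserves commutation with $R$. ∎

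**Remark 2.** The matrix $\Lambda=[\,U(I-K^\top K)^{-1/2}\ \ V(I-KK^\top)^{-1/2}\,]$ satisfies $\Lambda^\top J\Lambda=J$. The substitution $z=\Lambda w$ therefore turns the descent-ascent flow of $L$ into that of $L\circ\Lambda$. If $\mathcal S$ is the set of Hessians of $L$, then (3) says that $L\circ\Lambda$ is $\alpha$-strongly convex in its first block of variables and $\alpha$-strongly concave in its second.

Condition (3a) is preserved when $S$ increases, and (3b) is preserved when $S$ decreases. This gives the two-vertex theorem.

**Theorem 3.** *Let $S_0\preceq S_1$. The set $\{-JS:S_0\preceq S\preceq S_1\}$ has a CLM with rate $\alpha$ if and only if the pair $\{-JS_0,-JS_1\}$ has one.*

**Proof.** Necessity is clear. For sufficiency, apply Theorem 1 to the pair. Every $S$ in the interval inherits (3a) from $S_0$ and (3b) from $S_1$. ∎

An arbitrary CLM of the pair need not work for the whole interval. Iteration (4) converts it into one that does.

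## 3. Application to Inequality Constrained Optimization

We now turn to the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad T^\top x\le b, \tag{5}$$

where $T=[T_1,\dots,T_m]\in\mathbb R^{n\times m}$. We use the assumptions of Li et al. (2026), with constants $0<\mu<\ell$.

**Assumption 4.** The function $f$ is convex and $\nabla f$ is $\ell$-Lipschitz.

**Assumption 5.** The matrix $T$ has full column rank, with smallest singular value $\sigma$.

**Assumption 6.** The function $f$ is $\mu$-strongly convex on each half-space $\{x:T_j^\top x<b_j\}$ and on each translate of $\ker(T^\top)$.

Li et al. (2026) state the last condition for $\ker(T^\top)$ itself, but their proof uses it on the translates.

### 3.1 Augmented primal-dual gradient flow

For a penalty parameter $\rho>0$, the flow is

$$\dot x=-\nabla f(x)-Tp,\qquad \dot\lambda=\frac{p-\lambda}{\rho},\qquad p=\max\{\rho(T^\top x-b)+\lambda,\ \mathbf 0\}. \tag{6}$$

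It leaves the convex set $\Omega=\{z=(x,\lambda):\lambda\ge\mathbf 0\}$ invariant, and its equilibria are the KKT points of (5). Almost everywhere, its Jacobian is

$$H(F,\theta)=\begin{bmatrix}-F-\rho T\Theta T^\top&-T\Theta\\ \Theta T^\top&\frac1\rho(\Theta-I)\end{bmatrix},\qquad \Theta=\mathrm{diag}(\theta). \tag{7}$$

Here $F=\nabla^2f(x)$, and $\theta_j$ equals $1$ if $p_j>0$ and $0$ otherwise. We have $H(F,\theta)=-JS(F,\theta)$, where the symmetric matrix $S(F,\theta)$ satisfies

$$z^\top\big(S(F,\theta)-\alpha J\big)z=x^\top(F-\alpha I)x-\Big(\frac1\rho-\alpha\Big)\|\lambda\|^2+\frac1\rho\sum_{j=1}^m\theta_j(\rho T_j^\top x+\lambda_j)^2. \tag{8}$$

In particular, $S(F,\theta)$ is nondecreasing in both $F$ and $\theta$.

The next lemma is standard in contraction theory (see, e.g., Davydov et al., 2025).

**Lemma 7.** *Suppose that a set containing the Jacobian of (6) at almost every point of $\Omega$ has a CLM $P$ with rate $\alpha>0$. Then (6) has a unique equilibrium in $\Omega$, and all solutions in $\Omega$ converge to it with rate $\alpha$.*

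**Proof.** Let $g$ be the vector field. Integrating (1) along segments gives

$$(z-z')^\top P\big(g(z)-g(z')\big)\le-\alpha(z-z')^\top P(z-z')$$

for almost all pairs in $\Omega$, and by continuity for all pairs. The flow is thus a contraction with rate $\alpha$ on the closed set $\Omega$. ∎

**Corollary 8.** *Let $T$ be arbitrary and let $\underline F\preceq\overline F$. The set*

$$\{H(F,\theta):\underline F\preceq F\preceq\overline F,\ \theta\in[0,1]^m\}$$

*has a CLM with rate $\alpha$ if and only if the pair $\{H(\underline F,\mathbf 0),H(\overline F,\mathbf 1)\}$ has one.*

**Proof.** By (8), $S(\underline F,\mathbf 0)\preceq S(F,\theta)\preceq S(\overline F,\mathbf 1)$. Apply Theorem 3. ∎

Taking $\underline F=\overline F$ covers every individual quadratic program.

### 3.2 Exponential convergence

At almost every point of $\Omega$, $\theta_j=0$ implies $T_j^\top x<b_j$. Under Assumptions 4–6, the Jacobian therefore lies in

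$$\mathcal H=\{H(F,\theta):\mu I\preceq F\preceq\ell I,\ \theta\in[0,1]^m\}\ \cup\ \{H(F,\mathbf 1):F\in\mathcal F\},$$

where

$$\mathcal F=\{F:\ 0\preceq F\preceq\ell I,\ \ x^\top Fx\ge\mu\|x\|^2\text{ for all }x\in\ker(T^\top)\}.$$

This family is not an interval, so we return to Theorem 1. We first determine how much penalty makes up for the missing curvature.

**Lemma 9.** *Let $\Pi$ be an orthogonal projection. Suppose $0\preceq F\preceq\ell I$ and $x^\top Fx\ge\mu\|x\|^2$ on $\ker(\Pi)$. For $0<\alpha<\mu$,*

$$F+h(\alpha)\Pi\succeq\alpha I,\qquad\text{where } h(\alpha):=\frac{\alpha(\ell-\alpha)}{\mu-\alpha}.$$

**Proof.** The inequality is clear on $\ker(\Pi)$, and also on the range of $\Pi$ because $h(\alpha)\ge\alpha$. Any other vector lies in a plane spanned by a unit vector of the kernel and a unit vector of the range. Let $(f_{ij})$ be the compression of $F$ to that plane, in this basis.

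Since $\mu\le f_{11}\le\ell$,

$$h(\alpha)-\alpha=\frac{\alpha(\ell-\mu)}{\mu-\alpha}\ge\frac{\alpha(\ell-f_{11})}{f_{11}-\alpha}.$$

Consequently,

$$\begin{aligned}(f_{11}-\alpha)\big(f_{22}+h(\alpha)-\alpha\big)&\ge f_{11}f_{22}+\alpha(\ell-f_{11}-f_{22})\\&=\Big(1-\frac\alpha\ell\Big)f_{11}f_{22}+\frac\alpha\ell(\ell-f_{11})(\ell-f_{22})\ \ge\ f_{12}^2,\end{aligned}$$

where the last step uses $F\succeq0$ and $\ell I-F\succeq0$. As $f_{11}>\alpha$, the compression of $F+h(\alpha)\Pi-\alpha I$ is positive semidefinite. ∎

Suppose $m<n$. Choose unit vectors $u,v,u_0$ with $Tv=\sigma u$, $T^\top u=\sigma v$ and $T^\top u_0=0$. Let $F_\pm$ act on $\mathrm{span}(u,u_0)$ as

$$\begin{bmatrix}\ell-\mu&\pm\beta\\\pm\beta&\mu\end{bmatrix},\qquad\beta=\sqrt{\mu(\ell-\mu)},$$

and as $\ell I$ on its orthogonal complement. The displayed matrix has eigenvalues $0$ and $\ell$, and $u\perp\ker(T^\top)$. Hence $F_\pm\in\mathcal F$.

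**Theorem 10.** *Let Assumption 5 hold, with $m<n$, and let $\alpha>0$. The following statements are equivalent.*

1) *$\mathcal H$ has a CLM with rate $\alpha$.*
2) *The four matrices $H(\mu I,\mathbf 0)$, $H(\ell I,\mathbf 1)$ and $H(F_\pm,\mathbf 1)$ have a CLM with rate $\alpha$.*
3) *$\alpha<\mu$, and some $k\in(0,1)$ satisfies*

$$(1/\rho-\alpha)k^2\le\mu-\alpha, \tag{9a}$$

$$(\ell+\rho\sigma^2-\alpha)k^2-2\sigma k+\alpha\le0, \tag{9b}$$

$$q:=\rho\sigma^2-2\sigma k+\alpha k^2\ge h(\alpha). \tag{9c}$$

*Under 3), $P_K$ with $K=\sigma kT^\dagger$ is a CLM with rate $\alpha$ for $\mathcal H$. This last assertion also holds when $m=n$.*

**Proof.** 1) $\Rightarrow$ 2) is immediate.

2) $\Rightarrow$ 3): The span of $(u,0)$, $(u_0,0)$ and $(0,v)$ is invariant under the four matrices, so their restrictions have a CLM $P$ with rate $\alpha$. In this basis, the restrictions have the form (7) with $n=2$, $m=1$ and $T=(\sigma,0)^\top$.

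Conjugation by $R=\mathrm{diag}(1,-1,1)$ permutes the restrictions. Thus $P+RPR$ is a CLM that commutes with $R$, and Theorem 1 gives (3) with $K=[k\ \ 0]$ and $|k|<1$.

Condition (3a) at $(\mu I,\mathbf 0)$ yields (9a), and (3b) at $(\ell I,\mathbf 1)$ is (9b). Condition (3a) at $(F_+,\mathbf 1)$ reads

$$\begin{bmatrix}\ell-\mu-\alpha+q&\beta\\\beta&\mu-\alpha\end{bmatrix}\succeq0. \tag{10}$$

Since $\beta>0$, this forces $\alpha<\mu$. The Schur complement of $\mu-\alpha$ is $q-h(\alpha)$, which gives (9c). Finally, (9b) forces $k>0$.

3) $\Rightarrow$ 1): Inequalities (9b) and (9c), with $h(\alpha)\ge\alpha$, give

$$\alpha\le2\sigma k\le\rho\sigma^2. \tag{11}$$

Put $c=\sigma k$ and $K=cT^\dagger$. Then $\|K\|=k$, $KT=cI$ and $TK=c\Pi$, where $\Pi$ is the orthogonal projection onto the range of $T$. By monotonicity of (8), three checks suffice.

First, the matrix in (3b) at $(\ell I,\mathbf 1)$ is

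$$(\ell-\alpha)KK^\top+(\rho c^2-2c+\alpha)I,$$

which is negative semidefinite by (9b).

Second, the matrix in (3a) at $(\mu I,\mathbf 0)$ is

$$(\mu-\alpha)I-(1/\rho-\alpha)K^\top K,$$

which is positive semidefinite by (9a) and $\alpha<\mu$.

Third, for $F\in\mathcal F$, the matrix in (3a) at $(F,\mathbf 1)$ is

$$F-\alpha I+E,\qquad E=\rho TT^\top-2c\Pi+\alpha K^\top K.$$

The matrix $E$ vanishes on $\ker(T^\top)$. On a left singular vector of $T$ with singular value $s\ge\sigma$, its eigenvalue is

$$\rho s^2-2c+\frac{\alpha c^2}{s^2}=q+(s^2-\sigma^2)\Big(\rho-\frac{\alpha k^2}{s^2}\Big)\ge q,$$

by (11). Hence $E\succeq h(\alpha)\Pi$, and Lemma 9 completes the check. ∎

Let $\alpha^*$ be the supremum of the rates of CLMs for $\mathcal H$, and define

$$M=\min\Big\{\mu,\ \frac1\rho,\ \frac{\sigma^2}{\ell},\ \frac{\rho\sigma^2\mu}{\ell}\Big\}.$$

The fourth term gives $M\le\rho\sigma^2$. Its product with the second gives $M\le\sigma$.

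**Corollary 11.** *Under Assumptions 4–6, $\mathcal H$ has a CLM with rate $M/4$, so (6) converges on $\Omega$ with that rate. If $m<n$, then $M/4\le\alpha^*\le M$.*

**Proof.** Take $\alpha=M/4$ and $k=\alpha/\sigma\le1/4$. The left side of (9a) is at most $\alpha/4\le\mu-\alpha$. The left side of (9b) is at most $\alpha(\ell\alpha/\sigma^2+\rho\alpha-1)<0$. Also $q\ge\rho\sigma^2/2$, while $h(\alpha)\le4\alpha\ell/(3\mu)\le\rho\sigma^2/3$. Theorem 10 and Lemma 7 now apply.

Conversely, let $\alpha$ satisfy 3). The discriminant of (9b) gives $\alpha(\ell+\rho\sigma^2-\alpha)\le\sigma^2$. Since $\alpha\le\ell$ and $\alpha\le\rho\sigma^2$, we get $\alpha\le1/\rho$ and $\alpha\le\sigma^2/\ell$. Finally, (9c) and (11) give $\alpha\ell/\mu\le h(\alpha)\le q\le\rho\sigma^2$. ∎

For comparison, with unit dual gain the rate in Qu and Li (2019, Theorem 2) is at most $\sigma^2/(80\ell X^2Y^2)\le M/80$, where $X=\max\{\rho\sigma^2,\ell\}/\mu$ and $Y=\max\{1/(\rho\ell),\ell/\mu\}$. Their result requires global strong convexity.

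A rate of the same order holds when strong convexity is required only along the violated constraints.

**Corollary 12.** *Let Assumptions 4 and 5 hold. Suppose that, for almost every $x$, we have $w^\top\nabla^2f(x)w\ge\mu\|w\|^2$ whenever $w$ is orthogonal to all $T_j$ with $T_j^\top x>b_j$. Then (6) converges on $\Omega$ with rate $M/5$.*

**Proof.** Take $\alpha=M/5$ and $K=\alpha T^\dagger$. Inequality (9b) holds with $k=\alpha/\sigma$ as in Corollary 11, so (3b) holds for every Jacobian.

Fix a Jacobian $H(F,\theta)$, and let $\Pi$ project onto $\mathrm{span}\{T_j:\theta_j=1\}$. On $\Omega$, violated constraints have $\theta_j=1$. Hence $F$ and $\Pi$ satisfy the hypotheses of Lemma 9. Also $T\Theta T^\top\succeq\sigma^2\Pi$. Applying $(s-t)^2\ge s^2/2-t^2$ in (8) gives

$$U^\top\big(S(F,\theta)-\alpha J\big)U\succeq F+\frac{\rho\sigma^2}{2}\Pi-\Big(\alpha+\frac{2\alpha^2}{\rho\sigma^2}\Big)I\succeq F+\frac{\rho\sigma^2}2\Pi-\frac{7M}{25}I.$$

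Since $h(7M/25)\le7\rho\sigma^2/18$, Lemma 9 gives (3a). Theorem 1 and Lemma 7 finish the proof. ∎

One may ask whether a nonquadratic Lyapunov function would improve on $\alpha^*$. Under the following conditions, none can do so for the LPV system.

**Proposition 13.** *Suppose $m<n$, the singular value $\sigma$ is repeated, and $\alpha^*<2\mu/3$. Then there are a continuous $F(t)\in\mathcal F$ and a nonzero solution of $\dot z=H(F(t),\mathbf 1)z$ with $\|z(t)\|=e^{-\alpha^*t}\|z(0)\|$.*

**Proof.** Write $\alpha=\alpha^*$. By compactness, (9) and (11) hold for some $k\in[0,1]$. If $k=1$, then (9b) gives $\ell+\rho\sigma^2\le2\sigma$, contradicting (11).

Since $\alpha\le\sigma$, the quantity $q$ decreases in $k$ on $[0,1]$. We may therefore lower $k$ to the smaller root of the quadratic in (9b), keeping (9c) and (11). Then $0<k<1$ and

$$\omega_1:=\sigma-(\ell+\rho\sigma^2-\alpha)k\ge0,\qquad\alpha=k(\sigma+\omega_1),\qquad\omega_2:=\sigma-\alpha k>0.$$

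By (11), $k^2/\rho\le\sigma k/2\le\alpha/2<\mu-\alpha$, so (9a) holds strictly.

In the three-dimensional coordinates used for Theorem 10,

$$\big(H(\ell I,\mathbf 1)+\alpha I\big)(-k,0,1)^\top=-\omega_1(1,0,-k)^\top.$$

If $\omega_1=0$, the choice $F(t)=\ell I$ proves the claim. Otherwise the root $k$ is simple and varies continuously with $\alpha$, so maximality of $\alpha$ forces equality in (9c). The matrix (10) then has a null vector $(1,\xi)^\top$, and

$$\big(H(F_+,\mathbf 1)+\alpha I\big)(1,\xi,-k)^\top=\omega_2(-k,0,1)^\top.$$

Put $\omega=\sqrt{\omega_1\omega_2}$. Choose orthonormal right singular vectors $v_1(t),v_2(t)$ for $\sigma$ with $\dot v_1=-\omega v_2$ and $\dot v_2=\omega v_1$, and set $u_i=Tv_i/\sigma$. Let $F(t)$ be the matrix $F_+$ built from $u_1(t)$ and $u_0$, so that $F(t)u_2=\ell u_2$. The vector

$$\zeta=\sqrt{\omega_1}\,(u_1+\xi u_0,\,-kv_1)+\sqrt{\omega_2}\,(-ku_2,\,v_2)$$

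has constant nonzero norm. The two identities above give $\dot\zeta=(H(F(t),\mathbf 1)+\alpha I)\zeta$. Take $z=e^{-\alpha t}\zeta$. ∎

### 3.3 The numerical search

Li et al. (2026) search for $P\succ0$ such that

$$\begin{bmatrix}PH(\mu I,\theta)+H(\mu I,\theta)^\top P+2\alpha P&PB+\ell C^\top\\B^\top P+\ell C&-2I\end{bmatrix}\preceq0 \tag{12}$$

at all $2^m$ vertices $\theta$, where $C=[I_n\ \ 0]$ and $B=-C^\top$.

**Corollary 14.** *Some $P\succ0$ satisfies (12) for all $\theta\in[0,1]^m$ if and only if some $P\succ0$ satisfies it for $\theta\in\{\mathbf 0,\mathbf 1\}$.*

**Proof.** Only sufficiency needs proof. Test (12) on $(z,0)$ at $\theta=\mathbf 0$, and on $(z,\ell Cz)$ at $\theta=\mathbf 1$. This shows that $H(\mu I,\mathbf 0)$ and $H((\mu+\ell)I,\mathbf 1)$ have a CLM with rate $\alpha$. Take $K$ from Theorem 1 for this pair, and set $P=\ell P_K$.

Fix $\theta$ and put $\hat S=S(\mu I,\theta)-\alpha J$. Write $z=z_++z_-$, with $z_+$ and $z_-$ in the ranges of $U$ and $V$. By (2) and $B=-JC^\top$, the quadratic form of (12) at $(z,w)$ is

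$$\begin{aligned}&-2\ell z_+^\top\hat Sz_++2\ell z_-^\top\hat Sz_-+4\ell w^\top Cz_--2\|w\|^2\\&\qquad\le-2\ell z_+^\top\hat Sz_++2\ell z_-^\top(\hat S+\ell C^\top C)z_-.\end{aligned}$$

Both terms on the right are nonpositive by (3) and the monotonicity of (8). ∎

We next consider objectives of the form

$$f(x)=\frac12x^\top Qx+\frac d2\sum_{j=1}^m\big(\max\{0,-T_j^\top x\}\big)^2,\qquad b=\mathbf 0, \tag{13}$$

with $T$ square and invertible. As in the example of Li et al. (2026), curvature is lost outside the feasible set, but now separately for each constraint.

Let $\eta_j\in\{0,1\}$ indicate that $T_j^\top x>0$. The Jacobians that occur on open subsets of $\Omega$ are exactly

$$H\big(Q+dT\,\mathrm{diag}(\mathbf 1-\eta)\,T^\top,\ \theta\big),\qquad\eta,\theta\in\{0,1\}^m,\quad\eta\le\theta. \tag{14}$$

**Theorem 15.** *Given rational $Q,T,d,\rho,\alpha$, it is coNP-hard to decide whether the matrices (14) have a CLM with rate $\alpha$. This holds even when $0.7I\preceq\nabla^2f\preceq5I$ and the singular values of $T$ lie in $\{1,2\}$.*

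**Proof.** Let $a\in\mathbb Z^m$ be nonzero and let $r\in[0.09,0.098]$ be rational. Both are chosen below. Define

$$\Pi=\frac{aa^\top}{\|a\|^2},\quad T=I+\Pi,\quad\alpha=8r,\quad\rho=5r,\quad d=\frac{9r}5,\quad Q=\alpha I+\Big(\frac1\alpha-\rho-d\Big)T^2.$$

On this range of $r$, we have $1/\alpha-\rho-d>0$ and $\alpha+4(1/\alpha-\rho)<5$. The stated bounds follow.

The largest matrix $S$ in the family (14) has $\eta=\mathbf 0$ and $\theta=\mathbf 1$. For it, (8) equals $\|Tx+\alpha\lambda\|^2/\alpha$. Hence (3b) holds for the family if and only if $K=\alpha T^{-1}$, and this $K$ has norm less than one. By Theorem 1 and monotonicity, a CLM with rate $\alpha$ exists exactly when this $K$ satisfies (3a) at all modes with $\eta=\theta$.

Write $x=x_0+x_1$ with $x_1=\Pi x$. Then

$$Tx=x_0+2x_1,\qquad Kx=8rx_0+4rx_1,\qquad(\rho T-K)x=-3r(x_0-2x_1).$$

For $\eta=\theta$ and $\lambda=-Kx$, expression (8) becomes

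$$D_0\|x_0\|^2+D_1\|x_1\|^2-8d\,x_0^\top\Theta x_1,$$

where

$$D_0=(1-40r^2)\Big(\frac1{8r}-\frac{64r}5\Big)>0,\qquad D_1=(1-40r^2)\Big(\frac1{2r}-\frac{16r}5\Big)>0.$$

Put $t_\theta=a^\top\Theta a/\|a\|^2$. Since $\|(I-\Pi)\Theta\Pi\|^2=t_\theta(1-t_\theta)$, a CLM with rate $\alpha$ exists if and only if

$$\max_{\theta\in\{0,1\}^m}t_\theta(1-t_\theta)\le\psi(r):=\frac{D_0D_1}{16d^2}. \tag{15}$$

We now use PARTITION, which is NP-complete (Karp, 1972). It asks whether positive integers $w_1,\dots,w_m$ with sum $W$ have a subset with sum $W/2$. Set

$$\varepsilon=\frac1{8W},\qquad N=24W,\qquad a_j=\big\lceil N\sqrt{w_j}\,\big\rceil.$$

Then $N^2w_j\le a_j^2\le(1+\varepsilon)N^2w_j$, so $|t_\theta-\theta^\top w/W|\le\varepsilon$ for every $\theta$.

If a partition exists, some $t_\theta$ is within $\varepsilon$ of $1/2$, and the maximum in (15) is at least $1/4-\varepsilon^2$. Otherwise every $t_\theta$ is at least $3\varepsilon$ from $1/2$, and the maximum is at most $1/4-9\varepsilon^2$.

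The function $\psi$ is a fixed rational function, Lipschitz on $[0.09,0.098]$, with $\psi(0.09)>1$ and $\psi(0.098)<0.1$. Bisection therefore finds, in $O(\log(1/\varepsilon))$ steps, a rational $r$ with

$$\big|\psi(r)-(1/4-5\varepsilon^2)\big|\le\varepsilon^2.$$

For this $r$, (15) holds exactly when no partition exists. All the data are computed in polynomial time. ∎

### 3.4 Discussion

Activating a constraint raises the Hessian of the augmented Lagrangian, while losing curvature lowers it. If the two effects vary independently, the family has a least and a greatest element, and these decide the problem. Coupling them constraint by constraint, as in (14), produces $2^m$ minimal elements. Corollary 8 uses only this order structure. It remains valid when $\Theta$ ranges over all symmetric matrices between $0$ and $I$, which covers the proximal flows of Dhingra et al. (2019).

Our argument does not use the induction over constraints in Li et al. (2026). That induction takes $\mathrm{blkdiag}(P_{(1)},I)$, where $P_{(1)}$ is a CLM for the first constraint, as a non-strict Lyapunov matrix after a second constraint is activated. The new diagonal entry of the Lyapunov expression is zero, so the step needs $P_{(1)}$ to fix the vector $(T_2,0)$. Corollary 11 proves convergence without this extra condition.

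The upper bounds above concern CLMs and the LPV model, and an individual flow may converge faster. Theorem 15 concerns the exact rate and does not exclude efficient approximation.

## 4. Numerical Example

We revisit the example of Li et al. (2026), in which $T=(1,1)^\top$, $b=2$, $\rho=1$ and

$$f(x)=\big(\max\{0,3-x_1-x_2\}\big)^2+\tfrac12x_2^2.$$

Their search, based on sector bounds for each region, reports the rate $0.123$.

Assumptions 4–6 hold with $\mu=0.438$, $\ell=4.562$ and $\sigma^2=2$. The values $\alpha=0.128$ and $\sigma k=0.075$ satisfy (9). Thus the rate $0.128$ holds for every problem with these constants.

Theorem 1 gives more when applied to the two actual Hessians,

$$F_a=\begin{bmatrix}2&2\\2&3\end{bmatrix},\qquad F_b=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

The modes on $\Omega$ are $(F_a,0)$, $(F_b,1)$ and $(F_a,1)$, and the last is the largest. Take $\alpha=0.32$ and $K=[0.15\ \ 0.15]$. The left side of (3b) at $(F_a,1)$ is $-0.0019$. The left sides of (3a) at the other two modes are

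$$\begin{bmatrix}1.6647&1.9847\\1.9847&2.6647\end{bmatrix}\succ0,\qquad\begin{bmatrix}0.3872&0.7072\\0.7072&1.3872\end{bmatrix}\succ0.$$

Hence the flow contracts on $\Omega$ with rate $0.32$. The Jacobian at the optimum has characteristic polynomial $s^3+7s^2+5s+1$, whose slowest roots have real part approximately $-0.389$. No analysis can therefore give a rate above $0.39$.

## 5. Conclusion

A set of saddle-point matrices has a common Lyapunov matrix with positive rate exactly when it is strongly convex-concave in suitable coordinates. For the augmented primal-dual gradient flow, this reduces the $2^m$ vertices to two under uniform curvature bounds, and to four modes under relaxed strong convexity. When curvature is lost separately at each constraint, deciding the exact rate is coNP-hard. The complexity of approximating that rate remains open.
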